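# SPARSE, STABLY INVERTIBLE GENERATORS GENERALIZE TO EVERY LOCALLY COVERED CONCEPT COMBINATION

Claude

*Autonomous unpublished manuscript*

| Assumption on the generators | Training combinations needed |
|---|---|
| Sparse influence only | $e^{\Omega(n)}$ |
| Stable invertibility only | $e^{\Omega(n)}$ |
| Both | $\Theta(\log n)$ |

Table 1: How many attribute combinations must be fitted to guarantee a small error per concept on all $2^n$ of them. Patches and global content take boundedly many values, and the sparsity level is a sufficiently large constant. The exponential bounds hold for infinitely many $n$ (Theorems 3 and 5).

## ABSTRACT

People can picture attribute combinations they have never seen. The minimal change principle suggests that a generator can do the same if each concept has little influence. We prove a version of this claim for $n$ conditionally independent concepts switched by binary labels. The true and learned generators must be *sparse*: each concept influences boundedly many image patches, and each patch depends on boundedly many concepts. They must also be *stably invertible*: a latent change alters proportionally many patches. Labels must form bounded independent groups given a hidden common cause.

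Under these assumptions, the Hamming–Wasserstein error on any combination is at most a constant times the average training error, divided by the coverage of its *local* label patterns. The constant does not depend on $n$. The bound covers all $2^n$ combinations when the labels follow a bounded-degree causal graph with conditional probabilities bounded away from 0 and 1. In that setting, if patches and content take boundedly many values, $\Theta(\log n)$ labelled images are necessary and sufficient to learn all combinations to a small fixed error per concept. Without either sparsity or stable invertibility, exponentially many combinations can be necessary.

## 1 INTRODUCTION

Having seen faces with glasses and faces with mustaches, a person can imagine a face with both. A conditional generator has a harder task. With $n$ attributes there are $2^n$ possible requests, and training only controls the average error over the labels in the data. In general, this says almost nothing about any particular request.

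Anonymous (n.d.) approach this problem through the *minimal change principle*: each label should control its own part of the generation and nothing more. They report data efficiency and successful generation of unseen combinations, including under dependent labels. Their theorem addresses a different question. It identifies one-dimensional concepts from exact distribution matching, given overlapping concept distributions and pairs of labels that differ in one entry. It does not use minimality and makes no statement about unseen combinations.

In this paper, we ask whether limited influence actually implies composition. We measure the influence of a concept on the image, and we consider *any* learned model in the resulting class that approximately fits the data. Concepts may have any dimension, their "on" and "off" distributions may be disjoint, and no smoothness is assumed.

A tempting argument is that every local label pattern has been seen, so every small window of the image is generated correctly. This is insufficient: two models in our class can agree on all small windows and still be far apart (Section 3.1). We instead show that a good global fit forces a local change of variables between the two latent spaces. This change of variables then transfers the fit to new combinations.

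Our contributions are as follows.

- (i) For sparse, stably invertible generators and conditionally independent label groups, we bound the error on every locally covered combination by the average training error, with a constant independent of $n$ (Theorem 1). The combination may have probability zero.
- (ii) With no global content and independent label groups, we show that true concepts are approximately functions of boundedly many nearby learned concepts, even when neither generator has a local inverse (Theorem 2).
- (iii) With bounded alphabets and sufficiently random labels, we show that $O(\log n)$ labelled images suffice (Theorem 3). With local Lipschitz encoders and no global content, $O(\log n)$ combinations also suffice for continuous patch metrics (Theorem 4).
- (iv) We show that the logarithm is necessary and that neither assumption on the generator can be dropped (Theorem 5).

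## 2 RELATED WORK

**Identifiability and extrapolation across labels.** Nonlinear ICA identifies latent variables from changes in their distribution (Hyvärinen et al., 2019; Khemakhem et al., 2020) or from sparse mixing (Zheng et al., 2022). Mahajan et al. (2025) and Yi et al. (2026) extrapolate to the affine hull of the training labels by using additivity of log-densities. This route uses common supports and exact matching, and spanning $\{0,1\}^n$ takes $n+1$ combinations. We restrict the generator instead, and need none of these three conditions.

**Structured generators and composition.** Du & Kaelbling (2024) argue that factorized models only need to see local combinations. Wiedemer et al. (2023) prove generalization given paired latents and a known composition function. Brady et al. (2023; 2025) and Lachapelle et al. (2023) treat exactly fitted decoders with disjoint, additive or low-order interactions.

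Closest in aim, Kong et al. (2025) give a condition on parent supports under which an exactly matched hierarchical model composes, and identify the hierarchy under smoothness and variability assumptions. Bradley (2025) relates local scores to factorization over disjoint regions. Xi (2026) controls fixed patch marginals uniformly in the image size. Our bound concerns the whole image distribution under approximate fitting, with unknown overlapping regions.

**Techniques.** Our restriction argument is in the spirit of direct product testing (Dinur & Steurer, 2014). Comparing measures through single-site resampling follows Bresler & Nagaraj (2019) and Reinert & Ross (2019). Conjugating a single-site operation by a local invertible map is an idea from cellular automata and shallow quantum circuits (Arrighi et al., 2011; Huang et al., 2024). We also use the polymer induction of Dobrushin (1996) and the minimum distance method of Yatracos (1985).

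## 3 COMPOSITIONAL GENERATION FROM LIMITED INFLUENCE

Section 3.1 defines the models and Section 3.2 the label distributions. Section 3.3 gives the main guarantee, and Section 3.4 treats limited data.

### 3.1 MINIMAL CHANGE AND THE GENERATING PROCESS

Fix an integer $k\ge2$. An image $x\in\mathcal X^D$ consists of $D\le kn$ patches, which may be pixel blocks, features or tokens. Given labels $a\in\{0,1\}^n$,

$$x=g(z_1,\dots,z_n,c),\qquad z_i\sim\mu_{i,a_i},\qquad c\sim\mu_c,\tag{1}$$

with all latent variables drawn independently. This is the process of Anonymous (n.d.), where $c$ is the unlabelled global *content*. All spaces are Polish and all maps are Borel.

Write $p_a$ for the law of $x$. A model is *content-free* if $c$ takes only one value. Hats denote a second, learned model, whose latent spaces may be different.

Let $|x-x'|$ count the coordinates in which two tuples differ. We measure error by the Hamming–Wasserstein distance

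$$W(p,p')=\min_{x\sim p,\ x'\sim p'}\mathbb E|x-x'|,$$

where the minimum is over couplings. It satisfies $\mathrm{TV}\le W\le D\cdot\mathrm{TV}$. Our assumptions on a model are the following.

- **A1 (Sparse influence).** For each $c$ there are regions $R_1(c),\dots,R_n(c)\subseteq[D]$. Each region has at most $k$ patches, and each patch lies in at most $k$ regions. The patch $g_j(z,c)$ depends on $z$ only through those $z_i$ with $j\in R_i(c)$.
- **A2 (Stable invertibility).** For all $z,z'$ and $c$, we have $|g(z,c)-g(z',c)|\ge|z-z'|/k$. For $c\ne c'$, we have $|g(z,c)-g(z',c')|\ge n/k$.

A1 is our reading of minimal change. The regions are unknown, may overlap, and may move with the content, for example with pose. A2 says that the effects of many concepts cannot nearly cancel, and that content acts globally. Local unlabelled variation can be represented by concepts with $\mu_{i,0}=\mu_{i,1}$.

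**Example.** Take a non-bipartite 6-regular Ramanujan graph of girth $\Omega(\log n)$ (Lubotzky et al., 1988). Put a uniform $z_u\in\mathbb F_3$ on each vertex and the patch $z_u+z_v$ on each edge. A latent difference $w\in\{0,\pm1\}^n$ changes at least

$$\tfrac14\sum_{uv}(w_u+w_v)^2\ge\tfrac14(6-2\sqrt5)\|w\|_2^2$$

patches, so A1–A2 hold with $k=6$. Any set of patches smaller than the girth is uniformly distributed and determines no concept. Adding a fixed vector to $x$ preserves all these marginals. Yet $x$ takes only $3^n$ of the $3^{3n}$ possible values, so a suitable vector moves its law by $\Omega(n)$ in $W$.

### 3.2 LOCAL COVERAGE FOR DEPENDENT LABELS

Let $\pi$ be the distribution of the training labels $A$.

- **A3 (Label dependence).** $\pi=\mathbb E_u\pi_u$ for a hidden common cause $u$. Under each $\pi_u$, the labels split into independent groups of size at most $k$.

Within a group, any dependence is allowed, including forbidden combinations.

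For contents $(c,\hat c)$, put $R_i=R_i(c)\cup\hat R_i(\hat c)$. The *interaction graph* joins concepts $i$ and $l$ when $R_i\cap R_l\ne\emptyset$. Its balls $B(i,s)$ have at most $\Delta^s$ elements, where $\Delta=4k^2$.

Put $\rho=4k^3$. A *neighborhood* is a ball of radius $4\rho$ in the interaction graph of some pair of contents. The *local coverage* of a combination $a$ is

$$\kappa(a)=\mathbb E_u\ \min_{\text{neighborhoods }B}\ \pi_u(A_B=a_B).\tag{2}$$

Call $\pi$ *$\beta$-smooth* if it is a mixture of product laws in which every label is on with probability in $[\beta,1-\beta]$, where $\beta>0$. Then A3 holds and $\kappa(a)\ge\beta^{\Delta^{4\rho}}$ for every $a$. Sparse causal graphs are of this form (Appendix B).

**Proposition 1.** *Suppose $\pi$ factorizes over a directed acyclic graph in which each label has at most $k$ parents and $k$ children. Suppose all its conditional probabilities lie in $[\beta,1-\beta]$. Then $\pi$ is $\beta'$-smooth for some $\beta'=\beta'(k,\beta)>0$.*

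### 3.3 GUARANTEE FOR UNSEEN COMBINATIONS

Denote the average training error by $\delta=\mathbb E_{A\sim\pi}W(p_A,\hat p_A)$. The proofs for this section are in Appendix A.

**Theorem 1 (Composition from average fit).** *Let both models satisfy A1–A2, let $\pi$ satisfy A3, and let $n\ge4k^3$. Then for every $a\in\{0,1\}^n$,*

$$\kappa(a)\,W(p_a,\hat p_a)\le C_k\,\delta,$$

*where $C_k=k^{O(k^3)}$ depends only on $k$. In particular, if $\pi$ is $\beta$-smooth, then*

$$\max_{a}W(p_a,\hat p_a)\le C_0\,\delta,\qquad C_0=C_0(k,\beta).\tag{3}$$

Without structure, the available bound is $\pi(a)W(p_a,\hat p_a)\le\delta$, which loses a factor exponential in $n$. Theorem 1 replaces the probability of the whole combination by that of its local patterns. By Proposition 1, Eq. (3) applies to causally related labels without discovering their graph.

The theorem also bounds total variation:

$$\kappa(a)\,\mathrm{TV}(p_a,\hat p_a)\le C_kD\ \mathbb E\,\mathrm{TV}(p_A,\hat p_A).$$

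By Pinsker's inequality, the right side is controlled by the conditional KL or Jensen–Shannon training objective.

The coverage $\kappa(a)$ can be positive when $\pi(a)=0$. Two attributes may never occur together, provided no neighborhood contains both. Some such condition is needed. If $z=a$ and attributes 1 and 2 never co-occur, the data cannot distinguish a patch equal to $z_1z_2$ from a patch equal to $0$.

The main step in the proof is an identifiability result. Call a map $H$ between latent spaces *$s$-local* if each $H_i$ depends only on the coordinates in $B(i,s)$. A *matching* is a joint law of the labels and both models' latents in which $A\sim\pi$ and, given $A$, each model's latents follow Eq. (1). Its *cost* is $\mathbb E|x-\hat x|$, and the least cost is $\delta$.

**Theorem 2 (Local identifiability).** *Let two content-free models satisfy A1–A2, and let the labels form independent groups of size at most $k$. For every matching of cost $\delta$, there are $\rho$-local maps $H,\hat H$, which do not use the labels, such that*

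$$\mathbb E|z-H\hat z|\le C_k'\delta,\qquad \mathbb E|\hat z-\hat Hz|\le C_k'\delta,\qquad C_k'=18k^3\Delta^{4\rho+4}.$$

As the example shows, recovering one concept from the *image* may take an unbounded number of patches. Recovering it from another well-fitting sparse model takes boundedly many of that model's concepts.

### 3.4 ESTIMATION FROM LOGARITHMICALLY MANY COMBINATIONS

Let $\mathcal M$ be the class of models that satisfy A1–A2, use a patch alphabet of size $q$, and have at most $q$ content values.

**Theorem 3 (Data efficiency).** *For every $\varepsilon>0$ there is $C=C(k,q,\beta,\varepsilon)$ with the following property. Let $n\ge C$ and $m\ge C\log n$, and draw $a^1,\dots,a^m$ independently from a $\beta$-smooth law.*

*(a) With probability at least $1-e^{-n}$, all pairs of models in $\mathcal M$ satisfy*

$$\max_aW(p_a,\hat p_a)\le\frac{C_0}m\sum_{t=1}^mW(p_{a^t},\hat p_{a^t})+\varepsilon n.$$

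*(b) There is an estimator which, given the labels and a single image $x^t\sim p_{a^t}$ for each $t$, achieves $\mathbb E\max_aW(p_a,\hat p_a)\le\varepsilon n$ for every true model in $\mathcal M$.*

The proof is in Appendix C. The estimator is not told the regions, the latent values or the label distribution.

When local encoders exist, Theorem 2 is unnecessary. The rest of the argument then works for general metrics and arbitrary labels.

**Theorem 4 (Continuous metrics).** *Give patches and concepts bounded lower semicontinuous metrics, sum these over coordinates, and define $W$ accordingly. Let two content-free models satisfy A1. Suppose each generator is $L$-Lipschitz, with $L\ge1$, and has an $L$-Lipschitz left inverse on $\mathcal X^D$ whose $i$-th coordinate reads only region $i$. Then for every $\pi$ and $a$,*

$$\min_i\pi\big(A_{B(i,4)}=a_{B(i,4)}\big)\cdot W(p_a,\hat p_a)\le21L^7\Delta^3\delta.$$

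*In particular, there is a fixed list of $O_k(\log n)$ combinations such that the average error on the list bounds the error on every combination, up to a factor depending only on $k$ and $L$.*

## 4 ABLATION OF THE ASSUMPTIONS

We now remove the assumptions one at a time. All models below are content-free and use at most four patch symbols. The constructions are in Appendix D.

**Theorem 5 (Lower bounds).**

*(a) For any $m\le\log_2n-1$ combinations, two models satisfying A1–A2 agree on all of them and have $\max_aW(p_a,\hat p_a)\ge n/2$. Any estimator using $m$ labelled images has $\mathbb E\max_aW(p_a,\hat p_a)\ge n/4$ for some true model satisfying A1–A2.*

*(b) For some constant $k$, infinitely many $n$, and every $a^\star$, there are two models that agree whenever $|a-a^\star|\ge n/4$ but have $W(p_{a^\star},\hat p_{a^\star})\ge n/20$. The true model satisfies A1–A2, and the learned model satisfies A1.*

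*(c) The same holds with a learned model that satisfies A2 instead of A1, and in which changing one concept changes at most two patches.*

*(d) Two injective generators satisfying A1 with $k=2$ can give the same distribution on all combinations except one.*

By Hoeffding's inequality, a Hamming ball of radius $n/4$ holds at most a fraction $e^{-n/8}$ of the cube. Every training set with fewer than $e^{n/8}$ combinations is therefore defeated by (b) and (c).

Part (c) shows that small edits alone are insufficient: the region of a concept must not move freely with the other concepts. Part (d) shows that, with plain injectivity in place of A2, the constant in Eq. (3) would be at least $2^n$ for uniform labels.

## 5 LIMITATIONS, DISCUSSION, AND CONCLUSION

Our results have four limitations.

1. The constants are very large, so the theorems describe scaling in $n$ and give no useful numbers for a few dozen attributes. The estimator in Theorem 3 is an exhaustive search.
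2. Theorem 1 counts unequal patches. This suits token models and likelihood-based fitting, but not two nearby disjoint manifolds. Theorem 4 handles that case only with local encoders and no global content.
3. A1 excludes labelled attributes that affect the whole image, and A2 excludes complete occlusion.
4. We do not show that the latent mask penalty of Anonymous (n.d.) enforces A1.

Within these limits, minimal change has a precise role. Combined with stable invertibility, it turns an average fit into a guarantee for every locally covered combination. For bounded alphabets, it reduces the number of required combinations from exponential to logarithmic.

## REFERENCES

Anonymous. Learning identifiable concepts for compositional image generation. Manuscript under double-blind review, n.d.

P. Arrighi, V. Nesme, and R. Werner. Unitarity plus causality implies localizability. *J. Comput. Syst. Sci.*, 2011.

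A. Bradley. Local mechanisms of compositional generalization in conditional diffusion. arXiv:2509.16447, 2025.

J. Brady et al. Provably learning object-centric representations. *ICML*, 2023.

J. Brady et al. Interaction asymmetry: A general principle for learning composable abstractions. *ICLR*, 2025.

G. Bresler and D. Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. *Ann. Appl. Probab.*, 2019.

I. Dinur and D. Steurer. Direct product testing. *CCC*, 2014.

R. Dobrushin. Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl.*, 1996.

Y. Du and L. Kaelbling. Compositional generative modeling: A single model is not all you need. arXiv:2402.01103, 2024.

J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

R. Gallager. *Low-Density Parity-Check Codes*. MIT Press, 1963.

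H.-Y. Huang et al. Learning shallow quantum circuits. *STOC*, 2024.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

I. Khemakhem et al. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

L. Kong et al. Learning by analogy: A causal framework for composition generalization. arXiv:2512.10669, 2025.

S. Lachapelle et al. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 1988.

D. Mahajan et al. Compositional risk minimization. *ICML*, 2025.

C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

G. Reinert and N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. *Ann. Appl. Probab.*, 2019.

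C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

T. Wiedemer et al. Compositional generalization from first principles. *NeurIPS*, 2023.

W. Xi. When do local score models extrapolate across size? A diagnostic theory and benchmark. arXiv:2606.09705, 2026.

Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.

S. Yi, Y. Lu, C. Squires, and P. Ravikumar. Concept modulation models: A unified framework for identifiability and extrapolation. arXiv:2606.18509, 2026.

Y. Zheng, I. Ng, and K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.

## A PROOF OF THE COMPOSITION GUARANTEE

For bounded lower semicontinuous costs on Polish spaces, optimal couplings exist and the optimal cost is convex under mixtures (Villani, 2009, Theorems 4.1 and 4.8). Couplings can be glued, and lifted to the latent variables, by disintegration.

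We also use the following *derandomization*. A conditional law of $Y$ given $X$ can be realized as $F(X,\omega)$, with $F$ Borel and $\omega$ independent and uniform. By Fubini's theorem, $\omega$ can then be fixed without increasing a given expected cost.

Write $R(U)=\bigcup_{i\in U}R_i$ and $B(U,s)=\bigcup_{i\in U}B(i,s)$. Sections A.1–A.3 concern content-free models.

### A.1 SEPARATED CHANGES STAY LOCAL

**Lemma 1.** *Let $J$ be contained in a union of sets of size at most $k$, called groups, that are pairwise at distance greater than $2\rho+2$. Suppose $g(z)$ and $g(z')$ agree outside $E\cup R(J)$, where $E\subseteq[D]$. Then at most $2k|E|$ concepts $i\notin B(J,\rho)$ have $z_i\ne z_i'$.*

*Proof.* Let $U$ be a connected component of $\{i:z_i\ne z_i'\}$ in the interaction graph. Let $z''$ equal $z'$ on $U$ and $z$ elsewhere. Every changed concept that influences a patch of $R(U)$ lies in $U$. Hence $g(z'')$ equals $g(z')$ on $R(U)$ and $g(z)$ elsewhere.

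Let $t$ count the groups $G$ for which $R(G\cap J)$ meets $R(U)$. Since $|R(G)|\le2k^2$, A2 applied to $z,z''$ gives

$$|U|\le k|R(U)\cap E|+2k^3t=k|R(U)\cap E|+\rho t/2.\tag{4}$$

If $t=1$ and $|U|\le\rho$, then $U\subseteq B(J,\rho)$.

In every other case $\rho t\le|U|$. This is clear for $t\le1$. For $t\ge2$, choose a point of $U$ within distance one of each of the $t$ groups. These points are more than $2\rho$ apart, so their $\rho$-balls are disjoint. The connected set $U$ leaves each ball, and so has at least $\rho$ points in each.

In these cases Eq. (4) gives $|U|\le2k|R(U)\cap E|$. The sets $R(U)$ of different components are disjoint, and summing proves the lemma. ∎

### A.2 PROOF OF THEOREM 2

Derandomize the law of $z$ given $\hat z$ to obtain a map $h$ with

$$\mathbb E|g(h(\hat z))-\hat g(\hat z)|\le\delta.\tag{5}$$

By A2 and the triangle inequality, $\mathbb E|z-h(\hat z)|\le2k\delta$. It remains to make $h$ local.

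The blocks $\hat z_G$ belonging to different label groups are independent. For $T\subseteq[n]$, let $\hat z^T$ be a conditionally independent copy of $\hat z$ given $\hat z_T$. This resampling acts independently on the groups. Put $\chi=k\Delta^{2\rho+2}$.

*Step 1: resampling outside a set.* We claim that for every $T$,

$$\mathbb E\,\#\{i:B(i,\rho)\subseteq T,\ h_i(\hat z)\ne h_i(\hat z^T)\}\le4k\chi\delta.\tag{6}$$

Greedily color the groups with $\chi$ colors so that groups of one color are more than $2\rho+2$ apart. Pass from $\hat z$ to $\hat z^T$ one color at a time. Every intermediate vector has the law of $\hat z$.

Two consecutive vectors differ only on the set $J$ of concepts outside $T$ that have the current color. Their images under $g\circ h$ therefore agree outside $R(J)\cup E$, where $E$ is the union of their two mismatch sets in Eq. (5). Thus $\mathbb E|E|\le2\delta$. If $B(i,\rho)\subseteq T$, then $i\notin B(J,\rho)$. Lemma 1 bounds the expected contribution of each color by $4k\delta$, proving Eq. (6).

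*Step 2: isolating one ball.* Now color the concepts so that no group meets two balls $B(i,\rho)$ whose centers have the same color. Each concept conflicts with fewer than $k\Delta^{2\rho}$ others, so $\chi$ colors suffice.

Fix a color class $I$ and a uniformly random subset $I'\subseteq I$. Define

$$e_i=\Pr\big[h_i(\hat z)\ne h_i(\hat z^{B(I',\rho)})\mid i\in I'\big].$$

Averaging Eq. (6) over $I'$ gives $\sum_{i\in I}e_i\le8k\chi\delta$.

Given $i\in I'$, the set $I''=(I\setminus I')\cup\{i\}$ has the same law as $I'$. Resample first given the coordinates in $B(I',\rho)$, and then given those in $B(I'',\rho)$. A group that meets $B(i,\rho)$ is resampled both times given its part in that ball. Every other group is completely resampled at least once. The two steps together therefore produce $\hat z^{B(i,\rho)}$, and a union bound gives

$$\Pr\big[h_i(\hat z)\ne h_i(\hat z^{B(i,\rho)})\big]\le2e_i.$$

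Derandomize $h_i(\hat z^{B(i,\rho)})$ to a function $H_i$ of $\hat z_{B(i,\rho)}$. Summing over all color classes gives $\mathbb E|h(\hat z)-H\hat z|\le16k\chi^2\delta$. Hence $\mathbb E|z-H\hat z|\le18k\chi^2\delta=C_k'\delta$. Exchanging the two models gives $\hat H$. ∎

### A.3 TRANSFERRING THE FIT

In this section, $|\cdot-\cdot|$ is any sum of bounded lower semicontinuous coordinate metrics, and $|\cdot-\cdot|_V$ is the sum over $V$. The label law $\pi$ is arbitrary.

**Lemma 2.** *Assume A1 for both models. Let $g,\hat g,H,\hat H$ be $L$-Lipschitz and let $H,\hat H$ be $s$-local, with $L,s\ge1$. Suppose some matching satisfies*

$$\mathbb E\big[|z-H\hat z|+|\hat z-\hat Hz|+|g(z)-\hat g(\hat z)|\big]\le\eta.$$

*Then for every $a$,*

$$\min_i\pi\big(A_{B(i,4s)}=a_{B(i,4s)}\big)\cdot W(p_a,\hat p_a)\le7L^3\Delta^{3s}\eta.$$

*Proof.* Let $Q_a,\hat Q_a$ be the two product laws of the concepts given $a$. Put $V=V_i=B(i,3s)$. We define two local errors:

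- $\varphi_i(a)$ is the Wasserstein distance between the law of $(z,\hat Hz)_V$ under $Q_a$ and the law of $(H\hat z,\hat z)_V$ under $\hat Q_a$.
- $\psi_j(a)=\mathbb E_{\hat Q_a}|g_j(H\hat z)-\hat g_j(\hat z)|$.

Each is nonnegative and depends only on the labels in one ball of radius $4s$. Each concept lies in at most $\Delta^{3s}$ sets $V_i$, so the given matching shows that

$$\mathbb E_\pi\sum_i\varphi_i\le\Delta^{3s}\eta,\qquad\mathbb E_\pi\sum_j\psi_j\le L\eta.\tag{7}$$

We will prove that for **every** $a$,

$$W(p_a,\hat p_a)\le\sum_j\psi_j(a)+6L^3\sum_i\varphi_i(a).\tag{8}$$

A nonnegative function $f$ of $a_B$ satisfies $\pi(A_B=a_B)f(a)\le\mathbb E_\pi f$. So Eqs. (7) and (8) imply the lemma.

Fix $a$ and let $\nu=H_\#\hat Q_a$. Let $K_i$ be the kernel that replaces coordinate $i$ by a fresh $\xi\sim\mu_{i,a_i}$. We first show that $K_i$ nearly preserves $\nu$.

Couple $z\sim Q_a$ and $\hat z\sim\hat Q_a$ so as to attain $\varphi_i=\varphi_i(a)$, and put $y=H\hat z$. Obtain $z'$ and $y'$ from $z$ and $y$ by inserting the same independent $\xi$ at coordinate $i$. Let $\hat z'$ equal $\hat Hy'$ on $B(i,s)$ and $\hat z$ elsewhere.

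Locality and the Lipschitz bound give $|\hat Hy'-\hat Hz'|_{B(i,s)}\le L|y'-z'|_V$. Also $\hat Hz'=\hat Hz$ outside $B(i,s)$. Therefore

$$\mathbb E\big[|y'-z'|_V+|\hat z'-\hat Hz'|_V\big]\le(L+1)\varphi_i.$$

Since $z'\sim Q_a$, the law of $(y',\hat z')_V$ is within $(L+2)\varphi_i\le3L\varphi_i$ of the law of $(H\hat z,\hat z)_V$. This has two consequences.

First, $\hat z'_V$ is a function of $(\hat z_V,\xi)$, so it is independent of the unchanged coordinates outside $V$. Hence $W(\mathrm{law}(\hat z'),\hat Q_a)\le3L\varphi_i$.

Second, $y'=H\hat z'$ outside $B(i,2s)$. The quantity $|y'-H\hat z'|_{B(i,2s)}$ is an $L$-Lipschitz function of $(y',\hat z')_V$, and this function vanishes at $(H\hat z,\hat z)_V$. Hence $\mathbb E|y'-H\hat z'|\le3L^2\varphi_i$.

Since $y'\sim\nu K_i$, these two bounds give $W(\nu K_i,\nu)\le6L^2\varphi_i$. Each $K_i$ is nonexpansive in $W$, and $\nu K_1\cdots K_n=Q_a$. Telescoping yields

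$$W(\nu,Q_a)\le\sum_iW(\nu,\nu K_i)\le6L^2\sum_i\varphi_i.$$

Finally, $W(\hat p_a,g_\#\nu)\le\sum_j\psi_j(a)$ and $W(g_\#\nu,p_a)\le L\,W(\nu,Q_a)$. This proves Eq. (8). ∎

*Proof of Theorem 4.* Let $e,\hat e$ be the left inverses. The maps $H=e\circ\hat g$ and $\hat H=\hat e\circ g$ are 1-local and $L^2$-Lipschitz. We have $|z-H\hat z|\le L|g(z)-\hat g(\hat z)|$, and likewise for $\hat H$. Apply Lemma 2 with Lipschitz constant $L^2$ and $\eta=3L\delta$.

For the last statement, put $t=\min(n,\Delta^4)$ and draw $m$ uniform combinations. By the Chernoff bound, a given pattern on $t$ labels has frequency below $2^{-t-1}$ with probability at most $\exp(-m2^{-t}/8)$. There are at most $(2n)^t$ such patterns. So some list of length $O_k(\log n)$ gives all of them frequency at least $2^{-t-1}$. Take $\pi$ uniform on that list. ∎

### A.4 REMOVING THE CONTENT

We return to the Hamming metric. Write $p_a^c$ for the law of the image given labels $a$ and content $c$.

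**Lemma 3.** *Assume A1–A2 for both models, $n\ge4k^3$, and independent label groups of size at most $k$. Then some coupling $\gamma$ of the two content laws satisfies*

$$\int\mathbb E_\pi W(p_A^c,\hat p_A^{\hat c})\,d\gamma(c,\hat c)\le73k^4\delta.$$

*Proof.* Take a matching of cost $\delta$, and let $\gamma$ be its law of $(c,\hat c)$. Derandomize $(z,c)$ given $(\hat z,\hat c)$ to obtain a map $h$ with $\mathbb E|g\circ h-\hat g|\le\delta$. Let $h_c$ be its content component. By A2, $\Pr[c\ne h_c]\le2k\delta/n$.

Greedily pack the groups into bins of at most $n/(2k^2)$ concepts. Every bin except the last has at least $n/(2k^2)-k\ge n/(4k^2)$ concepts, so there are at most $4k^2+1$ bins.

Keeping $\hat c$ fixed, replace $\hat z$ by an independent copy $\hat z'$, one bin at a time. Each step preserves the law of $(\hat z,\hat c)$ and changes at most $n/(2k)$ patches of $\hat g$. If $h_c$ changes in a step, A2 forces the mismatches before and after it to total at least $n/(2k)$. By Markov's inequality, this has probability at most $4k\delta/n$. Summing over bins and fixing $\hat z'$ gives a function $F$ with

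$$\Pr[c\ne F(\hat c)]\le(16k^3+6k)\delta/n\le\tau:=18k^3\delta/n.$$

The pair $(F(\hat c),\hat c)$ is independent of $(A,\hat z)$. So the law of $(c,\hat c,A,\hat z)$ is within $2\tau$ in total variation of $\gamma\otimes\mathrm{law}(A,\hat z)$. By symmetry, the same holds with $z$ in place of $\hat z$.

Condition on $(c,\hat c)$. Let $\epsilon_1,\epsilon_2$ be the total variation distances of the conditional laws of $(A,z)$ and $(A,\hat z)$ from their unconditional laws. We have shown that $\int(\epsilon_1+\epsilon_2)\,d\gamma\le4\tau$.

Remove mass at most $\epsilon_1+\epsilon_2$ from the conditional joint law so that both marginals are dominated by the unconditional ones. For each value of $A$, the two deficits have equal mass. Couple them arbitrarily, at cost at most $D$ per unit mass. This gives

$$\mathbb E_\pi W(p_A^c,\hat p_A^{\hat c})\le\mathbb E\big[|x-\hat x|\mid c,\hat c\big]+D(\epsilon_1+\epsilon_2).$$

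The integral of the right side is at most $\delta+4kn\tau\le73k^4\delta$. ∎

### A.5 PROOF OF THEOREM 1

Fix $u$. Let $\delta_u$ be the average error under $\pi_u$, and let $\kappa_u(a)$ be the minimum in Eq. (2).

For fixed $(c,\hat c)$, the two models are content-free. Theorem 2 supplies $\rho$-local maps between them, and these are $\Delta^\rho$-Lipschitz in the Hamming metric. The generators are $k$-Lipschitz. Lemma 2 with $s=\rho$ and $L=\Delta^\rho$ gives

$$\kappa_u(a)\,W(p_a^c,\hat p_a^{\hat c})\le7\Delta^{6\rho}(2C_k'+1)\ \mathbb E_{\pi_u}W(p_A^c,\hat p_A^{\hat c}).$$

Integrate against the coupling that Lemma 3 gives for $\pi_u$, and use convexity of $W$. We obtain $\kappa_u(a)W(p_a,\hat p_a)\le C_k\delta_u$, where

$$C_k=511k^4\Delta^{6\rho}(2C_k'+1)=k^{O(k^3)}.$$

Averaging over $u$ proves the first claim. Eq. (3) follows with $C_0=C_k\beta^{-\Delta^{4\rho}}$. ∎

## B PROOF FOR CAUSALLY RELATED LABELS

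We prove Proposition 1. Let $a\oplus S$ denote $a$ with the labels in $S$ flipped, and let $F_i$ be the operator that flips label $i$. Flipping this label with probability $\beta'=\lambda/(1+\lambda)$ is the operator $(I+\lambda F_i)/(1+\lambda)$. Its inverse is $(I-\lambda F_i)/(1-\lambda)$.

It suffices to show that applying all these inverses to $\pi$ gives a nonnegative measure. Then $\pi$ arises from some distribution by independent flips, and is $\beta'$-smooth. So we fix $a$ and show that $Z_{[n]}>0$, where

$$Z_V=\sum_{S\subseteq V}w(S),\qquad w(S)=(-\lambda)^{|S|}\frac{\pi(a\oplus S)}{\pi(a)}.$$

The moral graph of the causal graph has degree at most $d=k^2+k$. The weight $w(S)$ factorizes over the connected components of $S$ in this graph. Each label appears in at most $k+1$ factors of $\pi$, so $|w(S)|\le(\lambda\beta^{-k-1})^{|S|}$. Choose $\lambda=\beta^{k+1}/(3ed\,2^{d+1})$.

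We show by induction on $|V|$ that $Z_V\ge Z_{V\setminus v}/2>0$ for all $v\in V$, starting from $Z_\emptyset=1$. Splitting by the component $U$ containing $v$ gives

$$Z_V=Z_{V\setminus v}+\sum_{v\in U\subseteq V,\ U\text{ connected}}w(U)\,Z_{V\setminus N[U]},$$

where $N[U]$ is the closed neighborhood of $U$. By induction, $0<Z_{V\setminus N[U]}\le2^{(d+1)|U|}Z_{V\setminus v}$. At most $(ed)^s$ connected sets of size $s$ contain $v$. The sum is therefore at most $\sum_{s\ge1}3^{-s}Z_{V\setminus v}=Z_{V\setminus v}/2$ in absolute value. ∎

## C PROOF OF DATA EFFICIENCY

We prove Theorem 3 using McDiarmid's (1989) inequality. If changing any one of $N$ independent inputs changes $F$ by at most $b$, then each tail of $F-\mathbb EF$ beyond $t$ has probability at most $\exp(-2t^2/(Nb^2))$. Let $\eta>0$ be small in terms of $k,q,\beta,\varepsilon$.

**A finite net.** By A1–A2, each concept takes at most $q^k$ values. For each content value, there are at most $(D+1)^{kn}$ choices of regions and boundedly many lookup tables per patch.

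Round each concept law and the content law to a fixed finite grid, within total variation $\eta$. This preserves A1–A2 and moves every $p_a$ by at most $2k\eta n$ in $W$. The rounded models form a set $\mathcal N\subseteq\mathcal M$ with $\log|\mathcal N|\le C'n\log n$, where $C'=C'(k,q,\eta)$. Fixing the content of a model in $\mathcal N$ gives another model in $\mathcal N$.

**A uniform bound.** Condition on the mixture component of each $a^t$. The $mn$ label bits are then independent, and Eq. (3) applies to each component. Flipping one bit changes $W(p_{a^t},\hat p_{a^t})$ by at most $2k$. Hence

$$\sum_{t\in T}W(p_{a^t},\hat p_{a^t})\ge\frac{|T|}{C_0}\max_aW(p_a,\hat p_a)-\eta mn\tag{9}$$

holds for all pairs in $\mathcal N$ and all $T\subseteq[m]$, except with probability at most

$$2^m|\mathcal N|^2\exp\big(-\eta^2mn/(2k^2)\big).$$

For large enough $C$, this is at most $e^{-n}$.

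**Part (a).** Take $T=[m]$ in Eq. (9) and undo the rounding. The additive error is at most $(C_0(4k+1)+4k)\eta n\le\varepsilon n$.

**Part (b).** A *candidate* $\theta$ consists of $q$ content-free models from $\mathcal N$ and an assignment of the $m$ images to them. There are at most $|\mathcal N|^qq^m$ candidates. Given the labels, each specifies a law $P_t^\theta$ for image $t$.

By Kantorovich duality on the finite image space, each pair $\theta,\theta'$ has a test $F=\sum_tf_t(x^t)$, with every $f_t$ 1-Lipschitz, such that

$$\mathbb E_\theta F-\mathbb E_{\theta'}F=\sum_tW(P_t^\theta,P_t^{\theta'}).$$

Choose $\hat\theta$ to minimize $\max_F|F(x^1,\dots,x^m)-\mathbb E_\theta F|$. Output the mixture of its $q$ models, weighted by the numbers of images assigned to them.

To analyze this estimator, condition on the labels and the true contents $c_1,\dots,c_m$. Each test is a function of $mn$ independent concepts, with differences bounded by $k$. For large enough $C$, all tests lie within $\eta mn$ of their means, except with probability $e^{-n}$.

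Let $\theta^\circ$ be the rounded true model with the true content assignment. Its test means are within $k\eta mn$ of the true means. By the choice of $\hat\theta$,

$$\sum_tW(P_t^{\theta^\circ},P_t^{\hat\theta})\le2(k+1)\eta mn.$$

Partition $[m]$ into at most $q^2$ sets according to the two assignments, and apply Eq. (9) to each set. By convexity, for every $a$ the output is within $C_0(2k+2+q^2)\eta n$ of the rounded true model with empirical content frequencies.

That model is within $k\eta n+D\,\mathrm{TV}(\hat\mu,\mu_c)$ of $p_a$ for every $a$, where $\hat\mu$ is the empirical content law. We have $\mathbb E\,\mathrm{TV}(\hat\mu,\mu_c)\le\sqrt{q/m}$. The two failure events add at most $2De^{-n}$ to the expected error. Taking $\eta$ small and then $C$ large proves the claim. ∎

## D CONSTRUCTIONS FOR THE LOWER BOUNDS

We prove the four parts of Theorem 5.

**(a)** The $m\times n$ matrix of training labels has at most $n/2$ distinct columns. So at least $n/2$ concepts can be split into pairs with equal columns. Let $\tau$ swap each pair.

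Take $z=a$, and let $g$ permute the coordinates. Then $g$ and $g\circ\tau$ satisfy A1–A2 and agree on the training labels. They differ in at least $n/2$ patches when $a$ differs within every pair.

If $g$ is a uniformly random permutation, its posterior is invariant under composition with $\tau$. By the triangle inequality, every estimator has average risk at least $n/4$, and hence at least this risk for some $g$.

**(b)** We use two standard objects.

- For some $\alpha>0$ and infinitely many $n$, there is a matrix $M\in\mathbb F_2^{(n/2)\times n}$ with three ones per column and six per row, in which any set of at most $\alpha n$ columns is linearly independent (Gallager, 1963).
- For some constant $d$ and all large $n$, there is a $d$-regular graph on $[n]$ whose nontrivial eigenvalues are at most $d\sqrt\alpha/2$ in absolute value (Friedman, 2008).

By the expander mixing lemma, for any set of at least $n/4$ vertices, at most $\alpha n$ vertices have no neighbor in it.

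In the true model, $x_j=z_j=(a_j,\zeta_j)$ with a fair bit $\zeta_j$. In the learned model, $\hat z_j=(a_j,\xi_j,\zeta_j)$ with two independent fair bits. Call patch $j$ *active* if $a$ agrees with $a^\star$ on all neighbors of $j$. An active patch shows $(a_j,(M^\top\xi_{1:n/2})_j)$, and any other patch shows $(a_j,\zeta_j)$. Thus A1 holds with $k=d+7$.

If $|a-a^\star|\ge n/4$, at most $\alpha n$ patches are active. Their parities are independent fair bits, so $p_a=\hat p_a$.

At $a^\star$, the learned bits lie in a code of size at most $2^{n/2}$. At most $2^{0.97n}$ strings lie within distance $n/10$ of this code. So $W(p_{a^\star},\hat p_{a^\star})\ge n/20$ for large $n$.

**(c)** Let $z=a$. Both models output $z$ followed by $\lfloor n/4\rfloor$ extra patches. Extra patch $j$ equals $0$ in the true model and $\mathbf 1\{|z-a^\star|<j\}$ in the learned model.

Both satisfy A2, and one concept changes at most two patches. They agree when $|a-a^\star|\ge n/4$ and differ in $\lfloor n/4\rfloor$ patches at $a^\star$.

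**(d)** Let $z_i=(a_i,\xi_i)$ with fair bits $\xi_i$. Set $\xi_0=0$ in one model and $\xi_0=1$ in the other. Patch $i\le n$ shows $(a_i,y_i)$, where $y_i=\xi_i\oplus a_i\xi_{i-1}$, and patch $n+1$ shows $\xi_n$.

Both generators are injective and satisfy A1 with $k=2$. In both models $y$ is uniform, and

$$\xi_n=\bigoplus_{i=1}^n\Big(y_i\prod_{l>i}a_l\Big)\ \oplus\ \xi_0\prod_{l=1}^na_l.$$

The two laws therefore agree unless $a=(1,\dots,1)$, where their supports are disjoint. ∎
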